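# Asynchronous SCMA with a Single Shared Pilot: Sharp Thresholds for Delay Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay estimation for asynchronous sparse code multiple access (SCMA) has relied on giving each user its own pilot. This paper asks whether distinct pilots are needed at all. If everyone sends the same pilot, even a single symbol, each resource element reports only an anonymous list of arrival times. Each user, however, occupies its own pair of resource elements and has the same delay on both. We determine when this suffices to recover almost all delays. Let $\eta$ users share each resource element, let each be active with probability $p$, and let delays be uniform on $\{0,\dots,D\}$. For large $\eta$, on every SCMA graph with few 4-cycles, a shared pilot works at all activity levels up to $\eta=2\sqrt D$ and no further. The condition on 4-cycles is necessary. For fixed $\eta$, large girth and $p\le1/4$, recovery is possible exactly when $(\eta-1)^2p(1-p)\le D+1$, and a linear-time algorithm attains this limit. Recovery is not monotone in the traffic: it can fail when half of the users transmit and succeed when all of them do.

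**Index Terms:** SCMA, delay estimation, pilot reuse, grant-free access, phase transition

## I. Introduction

Machine-type networks are expected to serve many devices whose packets are too short to justify closed-loop timing control. SCMA is a candidate for such networks because it carries more users than it has resource elements (REs). Its decoders need to know when each transmission begins.

Wheeler, Tripp and Natarajan [1] obtain these delays by compressed sensing. Each user sends an independent Gaussian pilot, and each RE solves a LASSO problem whose matrix contains one Toeplitz block per user. A user occupies two REs, so two estimates are available, and [1] averages them.

That repetition may be worth much more than an averaging gain. Suppose all users send the *same* pilot. The Toeplitz blocks then coincide, the restricted isometry property fails at sparsity two, and no RE can tell its users apart. Yet an arrival time seen on two REs points to the one user who occupies both. How many users can be served before chance coincidences overwhelm this clue?

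### A. Related Work

The guarantee in [1] requires a pilot length roughly quadratic in the sparsity. Nearly linear bounds for random convolutions appear in [2], and asynchronous access with individual signatures is analyzed in [3], [4]. Sanguinetti *et al.* [5] use timing offsets to separate users who choose the same random-access code. These works do not identify users through the factor graph.

Recovering labels from histograms is known as the pooled data problem [6]. Its usual form has a fixed alphabet and places each item in many random pools. Here each item lies in two prescribed pools, and the alphabet may grow.

The closest mathematical results concern planted matchings. Ding *et al.* [7] and Gaudio *et al.* [8] prove sharp thresholds for matchings and $k$-factors planted in Erdős–Rényi graphs. These thresholds occur where alternating paths begin to percolate, and that principle guides the present work. Their converses close paths into cycles by sprinkling independent random edges, a step that is unavailable on an arbitrary fixed graph. At distance $\epsilon$ above the threshold, [7] gives an error lower bound of order $\epsilon^8$ in the unweighted model.

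Our problem couples many matching problems, since a user has only one delay. It resembles the mixture of edges and 3-hyperedges studied by the cavity method in [9]. For 3-hyperedges alone, Villani and Yang [10] place the critical mean degree between $6.658$ and $6.731$, assuming independent spurious hyperedges. Our candidates are dependent. The constant $6.17$ that we obtain at full activity agrees with their elementary first-moment bound.

### B. Contributions

This paper provides

- an exact recovery threshold on graphs of large girth, for every degree, every delay distribution and $p\le1/4$, attained in linear time;
- a necessary and sufficient condition on arbitrary regular graphs of growing degree, both for each $p\le1/2$ and for operation at all activity levels;
- a converse that needs neither randomness nor expansion of the graph, and whose error bound has the correct quadratic order at the threshold.

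Section II gives the model. Section III presents the estimators and their analysis. Section IV evaluates the results at the parameters of [1], and Section V concludes.

## II. System Model

### A. The SCMA Graph

As in the systems of [1], each user occupies two REs and each RE carries $\eta\ge3$ users. The $K$ REs and $J=K\eta/2$ users are the vertices and edges of a known simple $\eta$-regular graph. Let $\Omega_k$ be the set of users on RE $k$, and put $n=\eta-1$ and $q=D+1$.

User $j$ has a *label* $d_j$, which is either a delay in $\{0,\dots,D\}$ or the symbol $*$ for an idle user. Labels are i.i.d. Delay $a$ has probability $\mu_a$, with $\sum_a\mu_a=p$, and $*$ has probability $\bar p=1-p$. The setting of [1] has $p=1$. Define

$$\mu=\max_a\mu_a,\qquad \lambda_a=n^2\bar p\mu_a,\qquad \lambda=n^2\bar p\mu .$$

Let $\mathbf A$ be the adjacency matrix and $C_4$ the number of 4-cycles, and set

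$$\kappa=\frac{\operatorname{tr}\mathbf A^4}{K\eta^3}=\frac{4C_4}{J\eta^2}+\frac{2\eta-1}{\eta^2}.$$

All eigenvalues lie in $[-\eta,\eta]$, so Cauchy–Schwarz gives, for $\ell\ge3$,

$$\operatorname{tr}\mathbf A^\ell\le\eta^{\ell-3}\sqrt{\operatorname{tr}\mathbf A^2\,\operatorname{tr}\mathbf A^4}=\sqrt\kappa\,K\eta^{\ell-1}.\tag{1}$$

### B. Reception with a Shared Pilot

Let the columns of $\mathbf T$ be the $q$ shifts of a common nonzero, zero-padded pilot. The pilot window on RE $k$ is

$$\mathbf w_k=\sqrt{\mathcal E}\,\mathbf T\sum_{j\in\Omega_k,\ d_j\ne*}h_k^{(j)}\mathbf e_{d_j}+\mathbf z_k,\qquad \mathbf z_k\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I).$$

The gains are i.i.d. with a fixed law, almost surely nonzero, independent of the labels, and not supplied to the receiver. This covers the AWGN channel ($h=1$) and Rayleigh fading. The law of the received signal depends on the labels only through the counts

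$$Y_k(a)=|\{j\in\Omega_k:d_j=a\}|,\qquad 0\le a\le D .$$

Define

$$P_e=\min_{\hat d}\frac1J\sum_j\Pr\big(\hat d_j(Y)\ne d_j\big).$$

A lower bound on $P_e$ therefore applies to every receiver that works from the pilot window, for every shared pilot and every SNR.

We study two limits:

- In the *fixed-degree regime*, $\eta$ and the label law are fixed, and the girth tends to infinity.
- In the *massive regime*, $p\in(0,1]$ is fixed, $\mu_a=p/q$, $\eta\to\infty$ and $\eta^2/q\to c\in(0,\infty)$. The graphs are otherwise arbitrary.

## III. Proposed Approach

### A. Delay Estimation from Anonymous Arrivals

The first estimator passes sets of feasible labels along the graph. It is a many-label relative of the pruning analyzed in [8].

> **Algorithm 1: Shared-Pilot Delay Estimation**
>
> 1. Initialize every message $\mathcal M^0_{k\to j}$ to the set of all labels.
> 2. For $r=1,\dots,t$, put $b$ in $\mathcal M^r_{k\to j}$ exactly when $Y_k$ can be reproduced by giving $j$ the label $b$ and each other user $i=\{k,l\}$ a label in $\mathcal M^{r-1}_{l\to i}$.
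> 3. For $j=\{k,l\}$, output any label in $\mathcal M^t_{k\to j}\cap\mathcal M^t_{l\to j}$.

Each test is a bipartite matching problem of size $\eta$, so the cost is $O(tJ)$ for fixed $\eta$ and $D$. On the AWGN channel the counts can be read by least squares and rounding, because $\mathbf T$ has full column rank. For fixed $t$, each output depends on boundedly many counts, so the additional error vanishes as the SNR grows.

The second estimator is used in the massive regime, with a one-symbol pilot ($\mathbf T=\mathbf I$):

$$\hat Y_k(a)=\mathbf 1\{|w_k[a]|^2>\sigma^2\ln q\},\qquad \hat d\in\arg\min_{d'}\|Y(d')-\hat Y\|_1 .\tag{2}$$

Assume $\mathcal E/(\sigma^2\ln q)\to\infty$. On each RE, the expected number of false alarms is at most one, and the expected number of missed isolated arrivals is $o(\eta)$. The expected number of users in collisions is at most $\eta^2/q$. Hence

$$\mathbb E\|Y(\hat d)-Y\|_1\le2\,\mathbb E\|\hat Y-Y\|_1=o(J).\tag{3}$$

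### B. Theoretical Results

The argument runs as follows. Exchanging a delay with $*$ along an alternating cycle leaves every count unchanged, but long cycles are hard to find in an arbitrary graph. We therefore add a few false arrivals. An alternating *path* can then be flipped invisibly, by moving a false arrival from one end to the other. Revealing a small random sample of labels, a device familiar from [11], compensates the receiver for the false arrivals. For achievability, we analyze Algorithm 1 on a tree, and we count competing labelings one RE at a time.

We begin with two general tools.

**Lemma 1 (Shearer's inequality [12]).** *Let $\mathcal F$ be a family of maps from the edges of a graph to a finite set. Let $\mathcal F_k$ consist of their restrictions to the edges at vertex $k$. Then $|\mathcal F|^2\le\prod_k|\mathcal F_k|$.*

**Lemma 2.** *On a finite probability space, let $O$ be observed and let variables $\xi_j$ be hidden. For each $j$, take a finite family of events. Suppose each event carries a probability-preserving involution that preserves $O$ and changes $\xi_j$. If $R_j$ counts the events in this family that occur, then every estimator satisfies*

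$$\sum_j\Pr\big(\hat\xi_j(O)\ne\xi_j\big)\ge\frac{\big(\sum_j\mathbb ER_j\big)^2}{4\sum_j\mathbb ER_j^2}.$$

*Proof.* The estimator errs on at least one point of each pair exchanged by an involution. Thus $\mathbb E[R_j\mathbf 1\{\hat\xi_j\ne\xi_j\}]\ge\frac12\mathbb ER_j$. Sum over $j$ and apply Cauchy–Schwarz. ∎

The next two lemmas are the converses.

**Lemma 3.** *If $\mu_a=p/q$ for all $a$, then*

$$P_e\ge\frac{p^2\bar p^2\,C_4}{J(q+\eta^2)}.$$

*Proof.* Call a 4-cycle alternating if it reads $a,*,a,*$ cyclically for some delay $a$. Exchanging the two labels preserves both $Y$ and probability. Let $R_j$ count the alternating 4-cycles through $j$, so that $\sum_j\mathbb ER_j=8C_4p^2\bar p^2/q$.

Condition on a given cycle $Q$ through $j$ being alternating. At most two 4-cycles through $j$ have the vertex set of $Q$. Each of the at most $\eta^2$ others has two adjacent edges outside $Q$. For it to alternate, one of these must have the same delay as its opposite edge, which has conditional probability at most $2/q$. Hence $\mathbb ER_j^2\le(2+2\eta^2/q)\mathbb ER_j$, and Lemma 2 applies. ∎

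**Lemma 4.** *Let $p<1$. In the fixed-degree regime, and in the massive regime with $\kappa\to0$,*

$$P_e\ge\frac1{32}\sum_{a:\lambda_a>1}\min(\mu_a,\bar p)\Big(1-\frac1{\lambda_a}\Big)^2-o(1).$$

*Proof.* Fix an optimal estimator, and extend it arbitrarily to infeasible arrays of counts. For a delay $a$, put

$$x=\{j:d_j=a\},\qquad \hat x=\{j:\hat d_j=a\},\qquad \Delta_a=\mathbb E|\hat x\triangle x|.$$

Then $\sum_a\Delta_a\le2JP_e$. It suffices to treat delays with $\lim\lambda_a>1$.

*Step 1: false arrivals.* Fix small $\gamma>0$ and $\epsilon\in(0,1/2]$ such that $s:=\epsilon\eta\mu_a\le1/2$. Independently, put each RE in a set $\mathcal S$ with probability $s$, and each user in a set $\mathcal R$ with probability $\gamma$. Form $\tilde Y$ by adding one to $Y_k(a)$ for each $k\in\mathcal S$. The new observation is

$$O=\big(\tilde Y,\ |\mathcal S|,\ \mathcal R,\ (d_j)_{j\in\mathcal R}\big).$$

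Try every way of removing $|\mathcal S|$ arrivals at time $a$ from $\tilde Y$, and apply the original estimator to each result. This gives a list $\mathcal L$ of candidates for $x$. The list contains $\hat x$, does not depend on $\mathcal R$, and satisfies

$$|\mathcal L|\le\binom{2|x|+|\mathcal S|}{|\mathcal S|}\le(1+\epsilon)^{2|x|+|\mathcal S|}\epsilon^{-|\mathcal S|}.$$

Since $\mathbb E|x|=J\mu_a$ and $\mathbb E|\mathcal S|=2\epsilon J\mu_a$, we have

$$\mathbb E\ln|\mathcal L|\le2J\mu_a\phi(\epsilon),\qquad \phi(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon .$$

Let $\tilde x(O)$ minimize $|(z\triangle x)\cap\mathcal R|$ over $z\in\mathcal L$. Conditionally on $(d,\mathcal S)$, every $z$ satisfies

$$\mathbb E\exp\Big(\tfrac\gamma2|z\triangle x|-|(z\triangle x)\cap\mathcal R|\Big)\le1,$$

because $1-\gamma(1-e^{-1})\le e^{-\gamma/2}$. By Jensen's inequality, the maximum of this exponent over $\mathcal L$ has conditional mean at most $\ln|\mathcal L|$. Comparing $\tilde x$ with $\hat x$ on $\mathcal R$ gives

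$$\mathbb E|\tilde x\triangle x|\le2\Delta_a+4J\mu_a\phi(\epsilon)/\gamma .\tag{4}$$

*Step 2: invisible flips.* Fix $L\ge1$ and orient each user $j$. Consider paths with distinct vertices that consist of a left arm of $2L+1$ edges, the edge $j$, and a right arm of $2L$ edges. Call such a path *live* if

- none of its users is in $\mathcal R$;
- its labels alternate between $a$ and $*$;
- the end RE whose terminal edge is idle belongs to $\mathcal S$, and the other end RE does not.

Exchange $a$ with $*$ along a live path, and exchange the membership of its ends in $\mathcal S$. This involution preserves liveness, probability and $O$, and it changes $\mathbf 1\{d_j=a\}$. Lemma 2 thus applies with $R_j$ equal to the number of live paths.

*Step 3: moments on the $\eta$-regular tree.* Put

$$\alpha=(1-\gamma)\mu_a,\quad\beta=(1-\gamma)\bar p,\quad\omega=\min(\alpha,\beta),\quad\theta=n^2\alpha\beta,\quad B=\frac{\theta}{\theta-1}+\frac1{\epsilon\theta^L},$$

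with $\gamma$ small enough that $\lim\theta>1$. Given that $j$ is unrevealed and has label $a$, or label $*$, $R_j$ is a product of two independent counts of admissible arms.

Let $W$ be one such count, for arms of length $\ell$. Let $m_i$ be the expected number of admissible initial segments of length $i$. Grouping pairs of arms by their common initial segment gives

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\sum_{i=0}^{\ell-1}\frac1{m_i}+\frac1{\mathbb EW}.$$

In all cases $m_{2i}=\theta^i$.

- If $d_j=a$, both arms have $m_{2i+1}=\theta^in\beta$ and $\mathbb EW\ge\epsilon\theta^L$. The ratio is then at most $B(1+1/(n\beta))$.
- If $d_j=*$, both arms have $m_{2i+1}=\theta^in\alpha$ and $\mathbb EW\ge\epsilon\theta^Ln\alpha$. The ratio is then at most $B(1+1/(n\alpha))$.

Moreover,

$$\frac1\alpha\Big(1+\frac1{n\beta}\Big)^2=\Big(\frac1{\sqrt\alpha}+\frac1{\sqrt{\theta\beta}}\Big)^2\le\frac4\omega,$$

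and the same holds with $\alpha$ and $\beta$ exchanged. The two cases are disjoint and contribute equally to the mean

$$M=\mathbb ER_j=2n^{4L+1}(\alpha\beta)^{2L+1}s(1-s).$$

On the tree, therefore,

$$\mathbb ER_j^2\le2B^2M^2/\omega .\tag{5}$$

*Step 4: transfer to the graph.* In the fixed-degree regime, the tree moments are exact once the girth is large.

In the massive regime, each user has $(1-o(1))n^{4L+1}$ paths. Thus $\mathbb ER_j=(1-o(1))M$, where $M=\Theta(\eta^{-2})$. Pairs of paths whose union is a tree lift injectively to the regular tree, so their contribution to $\mathbb ER_j^2$ is bounded by (5).

Suppose instead that the union is connected, has $v$ vertices and contains an $\ell$-cycle. There are boundedly many such shapes. By (1), each has at most $\eta^{v-\ell}\operatorname{tr}\mathbf A^\ell=o(K\eta^{v-1})$ copies. If both paths are live, every vertex of the union belongs to $\mathcal S$ or to an edge of the union labeled $a$. Since $s=O(\eta^{-1})$ and $\mu_a=O(\eta^{-2})$, this has probability $O(\eta^{-v})$. These pairs contribute $o(K/\eta)=o(JM^2/\omega)$ to $\sum_j\mathbb ER_j^2$.

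In both regimes, Lemma 2 and (4) now give, uniformly in $a$,

$$2\Delta_a+4J\mu_a\phi(\epsilon)/\gamma\ge(1-o(1))\frac{J\omega}{8B^2}.$$

Sum over $a$ and divide by $J$. Pass to the limit along the graphs, and then let $L\to\infty$, $\epsilon\to0$ and $\gamma\to0$, in that order. ∎

The remaining two lemmas establish achievability.

**Lemma 5.** *Run Algorithm 1 for $t$ rounds on the $\eta$-regular tree. Let $e_t$ be the probability that a user's two final messages have more than one label in common. If $n^2\mu\le1$, then $e_t\to0$. If $p\le1/4$, then*

$$\lim_{t\to\infty}e_t\le1600\,p(1+\lambda)(\lambda-1)_+^2 .$$

*Proof.* Discard delays of probability zero. Messages contain the true label and shrink with $t$. For a delay $a$ and a label $b\ne a$, we may therefore define

$$y_a=\lim_t\Pr\big(\mathcal M^t_{k\to j}\ne\{a\}\mid d_j=a\big),\qquad X_{ba}=\lim_t\Pr\big(a\in\mathcal M^t_{k\to j}\mid d_j=b\big).$$

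The $n$ pairs $(d_i,\mathcal M^{t-1}_{l\to i})$ entering an update are i.i.d. and independent of $d_j$. User $j$ can give up delay $a$ exactly when another user, with a different label, can take it. Hence

$$y_a=1-(1-g_a)^n,\qquad g_a=\bar pX_{*a}+\sum_{b\ne a,*}\mu_bX_{ba}.$$

For $j$ to take delay $a$, some user must give it up, so $X_{ba}\le n\mu_ay_a$. If $b$ is a delay, some user must also take $b$. According as these two users coincide or differ, a union bound gives

$$X_{ba}\le n\mu_a(X_{ab}+y_ay_b).$$

Let $y=\max_ay_a$. Let $z$ be the maximum of $X_{ba}/(n\mu_a)$ over pairs of distinct delays, or zero if there are none. Then

$$z\le y,\qquad z\le y^2+n\mu z .\tag{6}$$

For a delay $a$ attaining $y$, the binomial series gives

$$y+\frac{n-1}{2n}y^2\le ng_a\le F(\mu_a),\qquad F(m):=n^2m\big(\bar py+(p-m)z\big).\tag{7}$$

The two messages to a user are independent given its label, so

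$$\lim_te_t\le py^2+\bar p\sum_a(n\mu_ay)^2\le p(1+\lambda)y^2.\tag{8}$$

If $n^2\mu\le1$, then $F(\mu_a)\le y$, and (7) forces $y=0$.

Now let $p\le1/4$, $\delta=(\lambda-1)_+$ and $m_0=1/(n^2\bar p)$, so that $\mu\le(1+\delta)m_0$. On $[0,p]$, the function $F$ is nondecreasing and $F(m)/m$ is nonincreasing. If $m_0\ge p$, then $F(\mu_a)\le F(p)\le y$, and again $y=0$.

Otherwise $n^2>1/(p\bar p)\ge16/3$, so $n\ge3$ and $nm_0\le4/9$. By (6),

$$z\le\frac{y^2}{1-nm_0}+\delta y.$$

Also $F(m_0)=y+(p-m_0)z/\bar p\le4y/3$. Consequently

$$F(\mu_a)\le(1+\delta)F(m_0)\le y+\rho y^2+\tfrac53\delta y,\qquad\rho=\frac{p-m_0}{\bar p-1/n}.$$

The numerator of $\rho$ increases with $p$, and its denominator decreases. Evaluating at $p=1/4$ yields

$$\frac{n-1}{2n}-\rho\ge\frac{n-1}{2n}-\frac{3n^2-16}{3n(3n-4)}=\frac1{24}+\frac{(n-4)(9n-44)}{24n(3n-4)}\ge\frac1{24}$$

for every integer $n\ge3$. Thus (7) gives $y\le40\delta$, and (8) finishes the proof. ∎

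**Lemma 6.** *In the massive regime, suppose that $\kappa\to0$ and*

$$\Phi(x):=\int_{p-x}^p\ln\big(cu(1-u)\big)\,du<0\qquad\text{for all }x\in(0,p].\tag{9}$$

*For every $\delta>0$ there is an $\epsilon>0$ with the following property. With probability tending to one, every labeling $d'$ with $\|Y(d')-Y(d)\|_1\le\epsilon J$ differs from $d$ on at most $5\delta J$ users.*

*Proof. Step 1: chains.* Given $d'$, consider the users whose label changes. Each one that is active under $d$ receives an *old copy* with delay $d_j$. Each one that is active under $d'$ receives a *new copy* with delay $d'_j$. Let $U$ be the set of users with an old copy.

At every RE, pair old and new copies of equal delay as far as possible. Exactly $\|Y(d')-Y(d)\|_1$ ends remain unpaired. The pairings arrange the copies in alternating chains, of which at most $\epsilon J/2$ are open.

A closed chain with $\ell$ old copies has $\ell\ge2$, since the graph is simple. It traces a closed walk of length $2\ell$ whose odd-numbered edges are distinct users with equal true delays. By (1), the expected number of such walks is at most $q^{1-\ell}\operatorname{tr}\mathbf A^{2\ell}=o(J)$ for each fixed $\ell$. With high probability, simultaneously for all $d'$, there are therefore at most $\epsilon J/2$ closed chains with $\ell\le1/\epsilon$. At most $\epsilon J$ closed chains are longer. In total there are at most $2\epsilon J$ chains.

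Delete one new copy from each closed chain, and delete the terminal new copies of each open chain. Let $V$ be the set of users whose new copy remains. Every surviving chain begins and ends with an old copy, so

$$0\le|U|-|V|\le2\epsilon J,\qquad|\{j:d'_j\ne d_j\}|\le2|V|+6\epsilon J.\tag{10}$$

*Step 2: certificates.* Condition on the active set $\mathcal A$. A *certificate* consists of sets $U\subseteq\mathcal A$ and $V\subseteq U\cup\mathcal A^c$, together with injections

$$\iota_k:V\cap\Omega_k\to U\cap\Omega_k,$$

such that the links $\{\iota_k(j),\iota_l(j)\}$, for $j=\{k,l\}\in V$, form a forest with $|V|$ edges on $U$. It is *satisfied* if linked users have equal delays, which has probability $q^{-|V|}$. Step 1 produces a satisfied certificate.

Put $N_k=|\mathcal A\cap\Omega_k|$, and fix the numbers $u_k=|U\cap\Omega_k|$ and $v_k=|V\cap\Omega_k|$. Apply Lemma 1 to the pairs $(U,V)$, and then count the injections. The expected number of satisfied certificates is at most $\prod_k\Gamma_k^{1/2}$, where

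$$\Gamma_k=\binom{N_k}{u_k}\binom{\eta-N_k+u_k}{v_k}\left(\frac{u_k!}{(u_k-v_k)!}\right)^2q^{-v_k}.$$

*Step 3: the exponent.* Let $f(x)=x\ln x-x$, with $f(0)=0$. Stirling's formula gives, uniformly,

$$\ln\Gamma_k=\eta\,\Psi(N_k/\eta,\,u_k/\eta,\,v_k/\eta)+o(\eta),$$

where

$$\begin{aligned}\Psi(r,u,v)={}&f(r)-f(r-u)+f(1-r+u)-f(1-r+u-v)\\&+f(u)-f(v)-2f(u-v)+v\ln c .\end{aligned}$$

This function is continuous on the compact set $0\le v\le u\le r\le1$, and $\Psi(p,x,x)=\Phi(x)$.

By (9), there is a $\zeta>0$ such that $\Phi(x)<\zeta(\delta-x)$ on $[0,p]$. The compact set on which $\Psi\ge\zeta(\delta-v)$ therefore avoids $\{r=p,\ u=v\}$. Hence, for some constant $C>0$,

$$\Psi(r,u,v)\le\zeta(\delta-v)+C\big(|r-p|+u-v\big)$$

throughout the domain. With high probability $\sum_k|N_k-p\eta|=o(J)$. On that event, the first part of (10) implies

$$\tfrac12\sum_k\ln\Gamma_k\le\zeta(\delta J-|V|)+2C\epsilon J+o(J).$$

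Choose $\epsilon\le\min\{\delta/6,\ \zeta\delta/(4C)\}$. When $|V|\ge2\delta J$, the right side is at most $-\zeta\delta J/2+o(J)$. There are at most $(\eta+1)^{2K}=e^{o(J)}$ choices of the numbers $(u_k,v_k)$. By Markov's inequality, with high probability no such certificate is satisfied. The second part of (10) gives the claim. ∎

We can now state the main results.

**Theorem 1.** *In the fixed-degree regime, for any delay distribution and $0<p\le1/4$,*

$$P_e\to0\quad\Longleftrightarrow\quad(\eta-1)^2(1-p)\max_a\mu_a\le1 .$$

*When this holds, Algorithm 1 achieves any prescribed positive error in time $O(J)$, once the girth is large enough. For uniform delays and $\lambda>1$,*

$$\frac{p(\lambda-1)^2}{32\lambda^2}\le\liminf P_e\le\limsup P_e\le1600\,p(1+\lambda)(\lambda-1)^2 .$$

*Proof.* The lower bounds follow from Lemma 4, since $\mu_a\le\bar p$. For fixed $t$ and large girth, Algorithm 1 behaves at each user as it does on the tree, so its error is at most $e_t$. Lemma 5 gives the upper bounds. ∎

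**Theorem 2.** *In the massive regime, the following hold.*

1. *For $0<p\le1/2$, $P_e\to0$ if and only if $\kappa\to0$ and $cp(1-p)\le1$.*
2. *$P_e\to0$ for every $p\in(0,1]$ if and only if $\kappa\to0$ and $c\le4$.*
3. *For $p=1$, $P_e\to0$ if $\kappa\to0$ and $c\le6.17$, whereas $\liminf P_e>0$ if $c>e^2$.*

*Every positive statement is achieved by (2) with a one-symbol pilot, provided that $\mathcal E/(\sigma^2\ln q)\to\infty$.*

*Proof.* For $0<p<1$, Lemma 3 shows that $P_e\to0$ requires $\kappa\to0$. Lemma 4 then requires $cp(1-p)\le1$, which at $p=1/2$ reads $c\le4$.

For the positive statements, (3) and Lemma 6 reduce the task to verifying (9). In parts 1 and 2, the integrand is negative except at no more than one point. For $p=1$,

$$\Phi(x)=x\ln c+x\ln x-(1-x)\ln(1-x)-2x,$$

which increases with $c$. At $c=6.17$, this function first decreases from zero, then increases, and then decreases again. Its interior local maximum is at the larger root $x_+=0.79652\ldots$ of $cx(1-x)=1$. The value there is

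$$-\ln(1-x_+)-2x_+<1.5923-1.5930<0 .$$

It remains to prove the converse in part 3. The multinomial formula and $\ln m!\le\binom m2$ give

$$H(Y_k)=\eta\ln q-\ln\eta!+\mathbb E\sum_a\ln Y_k(a)!\le\eta\ln(eq/\eta)+O(1).$$

Hence

$$H(d\mid Y)\ge J\ln q-\sum_kH(Y_k)\ge J(\ln c-2-o(1)).$$

On the other hand, $d_j$ belongs to the set of delays seen on both REs of $j$. That set has mean size at most $1+\eta^2/q$. Encode whether $\hat d_j$ is wrong and, if so, the position of $d_j$ in the set. Using $\ln x\le\sqrt x$, Cauchy–Schwarz and concavity, we obtain

$$H(d\mid Y)/J\le H_b(P_e)+\sqrt{P_e(1+\eta^2/q)},$$

where $H_b$ is the binary entropy in nats. For $c>e^2$, these two bounds keep $P_e$ away from zero. ∎

Theorem 2 shows that additional traffic can help. For $4<c\le6.17$ and $\kappa\to0$, the same system succeeds at low activity, fails at $p=1/2$, and succeeds again at $p=1$. The factor $u(1-u)$ in (9) reflects the reason. A small ambiguity needs active users whose arrivals can be reassigned, and it also needs idle users to whom those arrivals can be attributed.

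## IV. Numerical Examples

The simulations of [1] use $D=42$, $\eta=3$ and 14 nonzero pilot symbols per user. We evaluate our formulas at the same $D$, with uniform delays and exact counts. On graphs of large girth, Theorem 1 gives these exact limits for a single shared symbol.

| Activity $p$ | Largest $\eta$ with vanishing error |
|---|---|
| 0.05 | 31 |
| 0.10 | 22 |
| 0.25 | 16 |

By Lemma 5, Algorithm 1 works at every activity level, including $p=1$, when $\eta\le7$. By Lemma 4, no estimator works at $p=1/2$ when $\eta\ge15$.

The effect is already visible in the six-user, four-RE system of [1], whose graph is complete. Take $p=1$ and suppose that a second labeling has the same counts. The pairing in Lemma 6 is then a derangement of the changed users at each RE. It produces at least two closed chains, each with at least two old copies. The changed users must therefore form one of the following:

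- one of three 4-cycles, each with one pairing;
- one of six five-edge subgraphs, each with four pairings;
- the whole graph, with sixteen pairings.

A pairing on $m$ users forces at least $\lceil m/2\rceil$ independent equalities of delays. The probability of any ambiguity is thus at most $3/q^2+40/q^3<0.0022$. One shared symbol determines all six delays more than $99.7\%$ of the time.

## V. Conclusion

The SCMA factor graph can take over the task of identifying users from the pilots. With two REs per user and few 4-cycles, one shared symbol supports $2\sqrt D$ users per RE at all activity levels, and the constant 2 is optimal. For sporadic traffic on graphs of large girth, the threshold is exact at every degree and is reached in linear time.

Several questions remain. The exact threshold at an individual $p>1/2$ is not determined here; at $p=1$ we confine $\eta/\sqrt D$ only to the interval from $2.48$ to $e$. Estimator (2) is an exhaustive search, and we do not know whether a polynomial-time method reaches $2\sqrt D$ at all activity levels. Known channel gains and the data symbols carry further information about identity, so receivers that use them may exceed the limits proved here.
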